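# A SHORT PROOF OF THE LIMIT THEOREM FOR THE ISE-OPTIMAL BANDWIDTH FOR FUNCTIONS OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

The bandwidth that minimizes the integrated squared error of a kernel density estimator fluctuates about the one that minimizes mean integrated squared error. Claeskens and Hall (2002) described these fluctuations for smooth monotone functions of a stationary Gaussian process. We give a short and complete proof of their limit theorem, in which one cumulant bound covers both short- and long-range dependence. The kernel is a compactly supported symmetric density with two continuous derivatives. The correlations are either absolutely summable, or tend to zero, are eventually of one sign and have partial sums of order $o(n^{1/5})$. These conditions are weaker than the original ones. The printed constants and long-range norming sequence need correction, and it is the corrected theorem that we prove. The argument extends to cross-validation with $o(n)$ neighbors left out, where it shows that three long-range conclusions of the earlier paper fail outside degenerate cases.

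*AMS subject classifications.* Primary 62G07; secondary 62M10, 60F05.

*Key words and phrases.* Bandwidth, cross-validation, cumulant, Gaussian process, integrated squared error, long-range dependence.

## 1. Introduction

A kernel density estimator can be judged by its integrated squared error (ISE) or by the mean of that quantity (MISE). For independent data the ratio of the two optimal bandwidths differs from 1 by an asymptotically Normal quantity of order $n^{-1/10}$; see Hall and Marron (1987). For functions of a Gaussian process, Hall, Lahiri and Truong (1995) showed that the MISE-optimal bandwidth is insensitive to quite strong dependence. Claeskens and Hall (2002), referred to below as CH, found that the ISE-optimal bandwidth behaves differently. Its fluctuations generally increase in order once the correlations cease to be summable. This is their Theorem 2.2, and it is our subject. We know of no proof other than theirs.

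That proof expands joint densities by iterated Taylor series in the correlations. It splits the derivative of ISE into a linear statistic and a degenerate $U$-statistic, and analyzes them separately. It controls the second derivative through moments of every order and Hölder continuity. Two further steps, the short-range central limit theorem and the localization of the minimizer, are asserted without details.

We leave the derivative of ISE in one piece, as a sum over pairs of observations. Each term in a cumulant of this sum corresponds to a graph, and one lemma bounds the contribution of every graph. An edge with a free end gains the square of the bandwidth, each independent cycle loses one power of the bandwidth, and different components must be linked by correlations. Adding exponents shows that the normalized cumulants beyond the second tend to zero, in both regimes at once. Localization and linearization then need only first moments of two derivatives of ISE. From outside we use only textbook facts about Gaussian vectors, cumulants and stationary sequences.

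Several of the ideas have earlier sources. Linearizing the derivative of the criterion follows Hall and Marron (1987), and comparing a criterion with a deterministic one uniformly in the bandwidth goes back at least to Stone (1984). Graph counts for moments and cumulants are used by Jammalamadaka and Janson (1986), Janson (1988) and Féray (2018). Tree bounds obtained by interpolating a covariance matrix are classical in mathematical physics; see Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995). The closest precedent for our main lemma is Gass (2023), which refines work of Ancona and Letendre (2021) on zeros of Gaussian processes. There too a cumulant is treated as a smooth function of a uniformly nondegenerate covariance matrix that vanishes on block-diagonal matrices. We prove the version that we need.

The theorem of CH is not correct exactly as printed, although its rates of convergence are. Section 2.2 gives the corrected statement and lists the changes. Section 2.3 treats cross-validation, where the changes are qualitative. All proofs are in Section 3.

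## 2. Main results

### 2.1. Model and notation

Let $X_i=a(Y_i)$, where $\{Y_i\}$ is a stationary Gaussian sequence with zero mean, unit variance and correlations $\tau_i$. As in CH, $a$ is monotone and infinitely differentiable, and on the range of $a$ its inverse $b$ satisfies, for each $\varepsilon>0$ and $j\ge0$,

$$
|b'|^{-1}\le C(\varepsilon)\exp(\varepsilon b^2),\qquad |b^{(j)}|\le C_j(\varepsilon)\exp(\varepsilon b^2). \tag{2.1}
$$

Write $f$ for the density of $X_1$. For any function $L$ put $L_h(u)=h^{-1}L(u/h)$. The estimator is $\hat f_h(x)=n^{-1}\sum_{i\le n}K_h(x-X_i)$, where

$$
K\text{ is a compactly supported, symmetric probability density of class }C^2. \tag{2.2}
$$

Let $\rho_i$ be the correlation of $X_1$ and $X_{i+1}$, and define

$$
\gamma=\sum_{i=1}^n|\rho_i|,\qquad \bar\gamma=\sum_{i=1}^n(1-i/n)|\rho_i|.
$$

The short-range and long-range cases are, respectively,

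$$
\sum_{i\ge1}|\rho_i|<\infty, \tag{2.3}
$$

$$
\rho_i\to0,\quad \rho_i\text{ is eventually of one sign},\quad \gamma\to\infty,\quad \gamma=o(n^{1/5}). \tag{2.4}
$$

Under (2.4) we have $\bar\gamma\asymp\gamma$; see Section 3.1.

Put $\kappa=\int K^2$, $\mu_2=\int u^2K(u)\,du$, $I_2=\int(f'')^2$, $K_0(u)=K(u)+uK'(u)$ and

$$
c_0=\{\kappa/(\mu_2^2I_2)\}^{1/5},\qquad c_3=5\kappa/c_0^3,\qquad c_4=c_0^2c_3,
$$

$$
s_1^2=(2/c_0)^3\int f^2\int(K*K_0)^2,\qquad
s_2^2=\operatorname{var}f''(X_1)+2\sum_{i\ge1}\operatorname{cov}\{f''(X_1),f''(X_{i+1})\},
$$

$$
q^2=\operatorname{var}(X_1)\left[\frac{E\{f'''(X_1)a'(Y_1)\}}{E\,a'(Y_1)}\right]^2 .
$$

The constant $s_2^2$ is used only under (2.3).

### 2.2. The ISE-optimal bandwidth

Let $\widehat M(h)=\int(\hat f_h-f)^2$ and $M=E\widehat M$. Let $\hat h^{\rm opt}$ and $h^{\rm opt}$ be any minimizers of these functions over $(0,\infty)$. The proof shows that they exist, with probability tending to 1 and for large $n$ respectively. Define

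$$
\sigma_1^2=(c_0c_3)^{-2}\{s_1^2+(2\mu_2c_0)^2s_2^2\},\qquad \sigma_2^2=8c_3^{-2}\mu_2^2q^2 .
$$

**Theorem 2.1.** *Assume (2.1) and (2.2). Under (2.3),*

$$
n^{1/10}(\hat h^{\rm opt}/h^{\rm opt}-1)\to N(0,\sigma_1^2),\qquad
n\{\widehat M(h^{\rm opt})-\widehat M(\hat h^{\rm opt})\}\to\tfrac12c_4\sigma_1^2\chi_1^2
$$

*in distribution. Under (2.4),*

$$
n^{1/10}\bar\gamma^{-1/2}(\hat h^{\rm opt}/h^{\rm opt}-1)\to N(0,\sigma_2^2),\qquad
n\bar\gamma^{-1}\{\widehat M(h^{\rm opt})-\widehat M(\hat h^{\rm opt})\}\to\tfrac12c_4\sigma_2^2\chi_1^2
$$

*in distribution, the limits being zero if $\sigma_2=0$.*

These are Theorems 2.2 and 2.3 of CH under weaker hypotheses. We do not need polynomial decay of $\rho_i$, Hölder continuity of $K''$, or a sign condition in the short-range case. Their condition $\gamma=O(n^{1/5-\varepsilon})$ is relaxed to $\gamma=o(n^{1/5})$.

Apart from retaining $\operatorname{var}(X_1)$, which CH normalize away, we have made three corrections. The first two are misprints. Their definition of $\sigma_1^2$ lacks the factor $c_0^{-2}$, which does appear in their Section 3.3.6. Their $\sigma_2^2$ has $f''$ where their Section 3.3.3 correctly has $f'''$.

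The third correction is that $\bar\gamma$ replaces $\gamma$. This is immaterial if $\bar\gamma\sim\gamma$, but it is necessary in general. For example, take $a(y)=e^y$ and $\tau_i=(1+|i|)^{-\alpha}$ with $4/5<\alpha<1$. Then $\bar\gamma/\gamma\to(2-\alpha)^{-1}$. Also $f''(e^y)=(y^2+3y+1)\phi(y)e^{-3y}$, where $\phi$ is the standard Normal density, so

$$
E\{f'''(X_1)a'(Y_1)\}=E\{Y_1f''(X_1)\}=\frac{9e^{9/4}}{16\sqrt\pi}\ne0 .
$$

With the norming $\gamma$ the limiting variance is therefore $\sigma_2^2/(2-\alpha)\neq\sigma_2^2$. An affine change of $a$ does not affect this conclusion.

### 2.3. The cross-validation bandwidth

Let $\ell=\ell(n)\ge0$ be an integer, let $\nu$ be the number of ordered pairs $(i,j)$ in $\{1,\dots,n\}^2$ with $|i-j|>\ell$, and put

$$
\mathrm{CV}(h)=\int\hat f_h^2-\frac2\nu\sum_{|i-j|>\ell}K_h(X_i-X_j).
$$

Let $\hat h^{\rm cv}$ minimize CV, either over $(0,\infty)$ or, as in CH, over $[C_1n^{-1/5},C_2n^{-1/5}]$ with $0<C_1<c_0<C_2$. Define $\sigma_{\rm cv}^2$ by the formula for $\sigma_1^2$, with $\int K_0^2$ in place of $\int(K*K_0)^2$.

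**Theorem 2.2.** *Assume (2.1), (2.2) and $\ell=o(n)$. Then Theorem 2.1 remains true with $h^{\rm opt}$ replaced by $\hat h^{\rm cv}$ and $\sigma_1$ by $\sigma_{\rm cv}$. Moreover, under (2.4),*

$$
n^{1/10}\gamma^{-1/2}(\hat h^{\rm cv}/h^{\rm opt}-1)\to0\qquad\text{in probability}. \tag{2.5}
$$

The short-range part agrees with Theorem 2.4 of CH, up to the factor $c_0^{-2}$. The long-range part contradicts their (2.21)–(2.23) whenever $\sigma_2\ne0$. On the scale at which $\hat h^{\rm opt}$ fluctuates, $\hat h^{\rm cv}$ stays at $h^{\rm opt}$; it does not move an equal distance in the opposite direction. The reason is that $K*K-2K$ has zero second moment, so the term involving $f''$ drops out of CV, as it does for independent data. The discrepancy enters at (3.18) and (3.20) of CH, whose left-hand sides should contain $\hat h^{\rm cv}-\hat h^{\rm opt}$.

## 3. Technical arguments

We assume (2.1), (2.2) and one of (2.3), (2.4). The letter $C$ denotes constants that do not depend on $n$ or $h$, and $\Gamma=\sum_{|i|\le n}|\tau_i|$.

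### 3.1. Correlations and densities

If $E\psi(X_1)^2<\infty$, Mehler's formula states that

$$
\operatorname{cov}\{\psi(X_1),\psi(X_{i+1})\}=\sum_{r\ge1}\psi_r^2\tau_i^r, \tag{3.1}
$$

where $\sum_r\psi_r^2=\operatorname{var}\psi(X_1)$ and $\psi_1=E\{Y_1\psi(X_1)\}$. In particular,

$$
\sum_{i,j\le n}|\operatorname{cov}\{\psi(X_i),\psi(X_j)\}|\le n\Gamma\operatorname{var}\psi(X_1). \tag{3.2}
$$

For $\psi(x)=x$, the series (3.1) is strictly increasing in $\tau_i$, since its derivative is $E\{a'(Y_1)a'(Y_{i+1})\}>0$. Hence $\tau_i\to0$ and $\rho_i\sim\tau_i\{Ea'(Y_1)\}^2/\operatorname{var}X_1$. Thus $\Gamma\asymp1+\gamma=o(n^{1/5})$.

Under (2.4), the quantity $V_n=\operatorname{var}(\sum_{i\le n} X_i)/(n\operatorname{var}X_1)$ is nonnegative and $\bar\gamma\to\infty$. So the eventual sign of $\rho_i$ is positive, and $V_n=2\bar\gamma+O(1)$. The triangle inequality gives $V_{2n}\le2V_n$. Therefore $\gamma(n)\le2\bar\gamma(2n)\le4\bar\gamma(n)+O(1)$, which proves $\bar\gamma\asymp\gamma$.

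Next fix $v$. A stationary sequence whose correlations tend to zero has nonsingular correlation matrices [Brockwell and Davis (1991), Proposition 5.1.1]. The least eigenvalue for $v$ distinct $Y_i$'s is in fact at least some $\lambda=\lambda(v)>0$. Otherwise take index sets along which it tends to zero, and a subsequence along which each gap between neighboring indices is constant or diverges. The matrices then converge to a block-diagonal matrix with nonsingular blocks, a contradiction.

Let $\mathcal S$ be the compact convex set of $v\times v$ correlation matrices with least eigenvalue at least $\lambda$. We regard the entries $\Sigma_e$, for pairs $e$ of distinct indices, as coordinates. The set $\mathcal S$ is preserved by splitting the indices into two groups and multiplying all entries between the groups by $t\in[0,1]$. This is clear for $t=0$ and follows in general by convexity.

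When $(Y_1,\dots,Y_v)$ is given the $N(0,\Sigma)$ distribution, with density $\phi_\Sigma$, the vector $(X_1,\dots,X_v)$ has density

$$
f_\Sigma(x)=\phi_\Sigma\{b(x_1),\dots,b(x_v)\}\prod_i|b'(x_i)|.
$$

Put $\omega=\exp(-b^2/4v)$ on the range of $a$, and $\omega=0$ elsewhere. The eigenvalues of $\Sigma\in\mathcal S$ lie in $[\lambda,v]$. Hence, by (2.1), each partial derivative $\partial$ in $(x,\Sigma)$, of any order, satisfies

$$
|\partial f_\Sigma(x)|\le C\prod_i\omega(x_i),\qquad \Sigma\in\mathcal S. \tag{3.3}
$$

Since $\omega$ tends to zero at the ends of the range of $a$, the density is smooth on all of $\mathbb R^v$. Also $\omega\le1$, and $\int\omega=\int e^{-y^2/4v}|a'(y)|\,dy<\infty$ by (2.1). In particular, all derivatives of $f$ are bounded and integrable.

Finally, (3.1) shows that the lag-$i$ covariance of $f''(X_j)$ is $q^2\rho_i+o(|\rho_i|)$. Consequently

$$
n^{-1}\operatorname{var}\sum_{i\le n}f''(X_i)=
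\begin{cases}s_2^2+o(1)&\text{under (2.3)},\\ \{2q^2+o(1)\}\bar\gamma&\text{under (2.4)}.\end{cases} \tag{3.4}
$$

### 3.2. A bound for cumulants

We study statistics of the form

$$
U=n^{-2}\sum_{i\ne j}w(X_i,X_j),\qquad w(x,y)=L_h(x-y)+h^2\{g(x)+g(y)\}. \tag{3.5}
$$

Here $0<h\le H$ for a fixed $H$, on which constants may depend. The function $g$ may vary with $n$ and $h$ but is uniformly bounded. The function $L$ is fixed, continuous, even and compactly supported, with $\int L=0$. Thus $L=\Lambda''$ for a compactly supported $\Lambda$, and

$$
L_h=h^2(\Lambda_h)'',\qquad \int\Lambda=\tfrac12\int u^2L(u)\,du. \tag{3.6}
$$

Let $G$ be a multigraph on $\{1,\dots,v\}$ without loops or isolated vertices. Suppose it has $k$ edges and $c$ components, and that $p$ of its edges are *pendant*, that is, have an end of degree one. A spanning forest omits $\beta=k-v+c$ edges. Let $F(\Sigma)$ be the joint cumulant, under $f_\Sigma$, of the $k$ variables $w(X_i,X_j)$ indexed by the edges of $G$.

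**Lemma 3.1.** *On $\mathcal S$, the function $F$ and each of its derivatives is $O(h^{2p-\beta})$. Moreover,*

$$
|F(\Sigma)|\le Ch^{2p-\beta}\sum_T\prod_{e\in T}|\Sigma_e|,
$$

*where $T$ ranges over sets of $c-1$ pairs of vertices that join the components of $G$ into a tree.*

*Proof.* Fix a spanning forest. Give weight $h^2$ to pendant edges, weight 1 to the other edges of the forest, and weight $h^{-1}$ to the remaining edges. A cumulant is a linear combination of products of moments over partitions of the edges. For the first claim it therefore suffices to bound

$$
\int\prod_{ij\in\mathcal E}w(x_i,x_j)\,\partial f_\Sigma(x)\,dx
$$

by a constant times the product of the weights in $\mathcal E$, for each set $\mathcal E$ of edges.

Multiply out, so that each edge supplies a factor $L_h$ or $h^2g$. A pendant factor $L_h$ contains a variable that occurs in no other edge. Integrating by parts twice in that variable replaces the factor by $h^2\Lambda_h$ and puts two more derivatives on $f_\Sigma$. Now take absolute values. Factors $h^2g$, and factors $L_h$ outside the forest, are at most constant multiples of their weights. By (3.3), what remains is the integral of $\prod_i\omega(x_i)$ against factors $|L_h|$ or $|\Lambda_h|$ on the edges of a forest. Keep one factor $\omega$ in each tree, at a root, and integrate inward from the leaves. The result is $O(1)$, which proves the first claim, and also the second if $c=1$.

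For $c\ge2$, call a division of the components into two nonempty groups a *cut*. Introduce a variable $t_\pi\in[0,1]$ for every cut $\pi$, and put

$$
\Sigma_e(t)=\Sigma_e\prod_{\pi:\ e\text{ crosses }\pi}t_\pi .
$$

Then $\Sigma(t)\in\mathcal S$. If some $t_\pi=0$, the $k$ variables fall into two independent groups, and their joint cumulant vanishes. Hence

$$
F(\Sigma)=\int\Big(\prod_\pi\frac{\partial}{\partial t_\pi}\Big)F\{\Sigma(t)\}\,dt,
$$

the integral being over the unit cube. By the chain rule, each term of the integrand is a derivative of $F$ times a monomial in $t$ times a product $\Sigma_{e_1}\cdots\Sigma_{e_r}$, in which every cut is crossed by some $e_s$. These pairs therefore connect the components, and so include a tree $T$. The other factors $|\Sigma_e|$ are at most 1. ∎

Expand the $k$th cumulant of $U$ by multilinearity. Each term arises from one of finitely many graphs $G$ by assigning distinct indices in $\{1,\dots,n\}$ to the vertices. If $T$ is a forest on the $v$ vertices, the sum of $\prod_{e\in T}|\Sigma_e|$ over these assignments is at most $n^{v-|T|}\Gamma^{|T|}$. Since $v-c=k-\beta$, the graph $G$ contributes

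$$
O\{n^{1-k}\,\Gamma^{c-1}h^{2p}(nh)^{-\beta}\}. \tag{3.7}
$$

For $k=2$ the graphs are a double edge, a path and two disjoint edges. For $k=1$ the lemma gives $F(\Sigma)-F(I)=O(h^2|\Sigma_{12}|)$, where $I$ is the identity matrix. Therefore

$$
\operatorname{var}U\le C(n^{-2}h^{-1}+n^{-1}\Gamma h^4),\qquad
EU=\iint w(x,y)f(x)f(y)\,dx\,dy+O(n^{-1}\Gamma h^2). \tag{3.8}
$$

### 3.3. Limit theorem for $U$

**Lemma 3.2.** *Suppose $h\sim c_0n^{-1/5}$ and $g\to\theta f''$ uniformly. Put $\xi=\theta+\frac12\int u^2L(u)\,du$. Then, in distribution,*

$$
n^{9/10}(U-EU)\to N\Big(0,\ 2c_0^{-1}\int f^2\int L^2+4\xi^2c_0^4s_2^2\Big)\qquad\text{under (2.3)},
$$

$$
n^{9/10}\bar\gamma^{-1/2}(U-EU)\to N(0,\,8\xi^2c_0^4q^2)\qquad\text{under (2.4)}.
$$

*Proof.* Since $n\asymp h^{-5}$ and $\Gamma=O(h^{-1})$, (3.7) shows that $G$ contributes

$$
O\big(h^{(k/2)-4+(2p+4\beta-c)}\big)
$$

to the $k$th cumulant of $n^{9/10}U$. The number $2p+4\beta-c$ is additive over components. A single edge scores 1. Any other component has a cycle or two pendant edges, and so scores at least 3. For $k\ge3$ the total is thus at least 3, and the cumulant is $O(h^{(k/2)-1})\to0$. By the method of moments, it remains only to find the variance.

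Put $\bar w(x)=\int w(x,y)f(y)\,dy$. We evaluate the terms of $n^4\operatorname{var}U$ for each of the three graphs, using the derivative bounds of Lemma 3.1.

For the double edge, $F(\Sigma)=F(I)+O(h^{-1}|\Sigma_{12}|)$, and direct calculation gives $hF(I)\to\int f^2\int L^2$. These terms sum to $2n^2h^{-1}\{\int f^2\int L^2+o(1)\}$.

For the path, $F(\Sigma)=\operatorname{var}\bar w(X_1)+O(h^4\sum_e|\Sigma_e|)$. These terms sum to $4n^3\operatorname{var}\bar w(X_1)+O(n^2\Gamma h^4)$.

For two disjoint edges, let $\Sigma^e\in\mathcal S$ retain only the off-diagonal entry $e$ of $\Sigma$, and put $\Delta(\Sigma)=F(\Sigma)-\sum_eF(\Sigma^e)$. Since $F(I)=0$, the function $\Delta$ vanishes at every $\Sigma^e$, and its gradient vanishes at $I$. If $|\Sigma_e|$ is the largest off-diagonal entry, the gradient is therefore $O(h^4|\Sigma_e|)$ on the segment from $\Sigma^e$ to $\Sigma$. Hence

$$
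|\Delta(\Sigma)|\le Ch^4\sum_{e\ne e'}|\Sigma_e\Sigma_{e'}|,
$$

which sums to $O(n^2\Gamma^2h^4)$. Now $F(\Sigma^e)=\operatorname{cov}\{\bar w(X_i),\bar w(X_j)\}$ for the four pairs $e=ij$ that link the two edges, and $F(\Sigma^e)=0$ for the other two pairs. These covariances sum to $4(n-2)(n-3)\sum_{i\ne j}\operatorname{cov}\{\bar w(X_i),\bar w(X_j)\}$.

By (3.6), $\bar w=h^2\{\xi f''+\text{const}+o(1)\}$ uniformly. Adding the three contributions and using (3.2), we obtain

$$
n^4\operatorname{var}U=2n^2h^{-1}\Big\{\int f^2\int L^2+o(1)\Big\}+4n^2\operatorname{var}\sum_i\bar w(X_i)+O(n^2\Gamma^2h^4).
$$

Again by (3.2), $\operatorname{var}\sum_i\bar w(X_i)=h^4\{\xi^2\operatorname{var}\sum_if''(X_i)+o(n\Gamma)\}$. The lemma follows from (3.4). ∎

### 3.4. Location of minimizers

Write $D=h\,d/dh$, $h_0=c_0n^{-1/5}$, $\epsilon_n=\Gamma^{1/2}n^{-1/10}\to0$ and $A=K*K$. Let $f_-$ be the density of the difference of two independent copies of $X_1$, and define

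$$
m(h)=\frac\kappa{nh}+B(h),\qquad B(h)=\int(K_h*f-f)^2=f_-(0)+\int(A-2K)(u)f_-(hu)\,du.
$$

The function $B$ is smooth, and Taylor expansion gives $B\sim\frac14\mu_2^2I_2h^4$ and $D^2B\sim4\mu_2^2I_2h^4$ as $h\to0$. It is positive for $h>0$, because the characteristic function of $K$ equals 1 only at the origin. It tends to $\int f^2$ as $h\to\infty$. Hence

$$
m(h)\asymp\max\{(nh)^{-1},\ \min(h^4,1)\}\qquad\text{uniformly in }h>0. \tag{3.9}
$$

Also, $n^{4/5}m(sn^{-1/5})$ converges locally uniformly to $\kappa s^{-1}+\frac14\mu_2^2I_2s^4$, whose unique minimum is at $s=c_0$. Finally, $n^{4/5}D^2m(h)\to c_4$ if $h\sim h_0$.

**Lemma 3.3.** *Let $S=m+R$ be a random function of class $C^2$ on $(0,\infty)$. Suppose $|DR(h)|\le C/h$ for $h\ge1$, and that for each $H$,*

$$
E|D^rR(h)|\le C\{n^{-1}h^{-1/2}+(\Gamma/n)^{1/2}h^2\},\qquad 0<h\le H,\quad r=1,2. \tag{3.10}
$$

*Then $S$ attains its minimum with probability tending to 1, and its minimizers satisfy $\hat h/h_0\to1$ in probability. If $\delta_n\to0$, then uniformly for $h,h'$ in $J_n=[h_0e^{-\delta_n},h_0e^{\delta_n}]$,*

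$$
n^{4/5}\{DS(h)-DS(h')\}=\{c_4+o(1)\}\log(h/h')+o_p(\epsilon_n). \tag{3.11}
$$

*Proof.* Put $\eta=\int_0^\infty\{|DR(h)|/m(h)\}\,dh/h$. By (3.9) and (3.10), the range $(0,1]$ contributes to $E\eta$ at most a constant multiple of

$$
\int_0^{h_0}\{h^{1/2}+(n\Gamma)^{1/2}h^3\}\frac{dh}h+\int_{h_0}^1\{n^{-1}h^{-9/2}+(\Gamma/n)^{1/2}h^{-2}\}\frac{dh}h=O(\epsilon_n).
$$

The range $[1,\infty)$ contributes $o(1)$, by dominated convergence. Thus $\eta\to0$ in probability.

By (3.9), $m(u)\le Cm(h)$ whenever $u$ lies between $h_0$ and $h$. So $|R(h)-R(h_0)|\le C\eta\,m(h)$, and

$$
S(h)-S(h_0)\ge(1-C\eta)m(h)-m(h_0)\qquad\text{for all }h>0.
$$

For fixed $\delta>0$ and large $n$, the ratio $m(h)/m(h_0)$ exceeds a constant greater than 1 on the set $|\log(h/h_0)|\ge\delta$. With probability tending to 1, therefore, $S>S(h_0)$ throughout that set. This proves the first assertion.

For (3.11), integrate $D^2S=D^2m+D^2R$ with respect to $\log h$, and note that (3.10) gives $n^{4/5}E\int_{J_n}|D^2R|\,dh/h=O(\delta_n\epsilon_n)$. ∎

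### 3.5. Proof of Theorem 2.1

For $L=K$ or $A$, put $L^{[0]}=L$ and $L^{[r+1]}(u)=-\{uL^{[r]}(u)\}'$, so that $D^rL_h=L^{[r]}_h$. For $r=1,2$ these functions are continuous, even and compactly supported, with integral zero. Moreover,

$$
K^{[1]}=-K_0,\qquad A^{[1]}=-2K*K_0,\qquad \tfrac12\int u^2K^{[1]}=\mu_2,\qquad \tfrac12\int u^2A^{[1]}=2\mu_2 .
$$

Expanding the square gives

$$
\widehat M(h)=\frac\kappa{nh}+n^{-2}\sum_{i\ne j}A_h(X_i-X_j)-\frac2n\sum_i(K_h*f)(X_i)+\int f^2 .
$$

Hence $D^r\widehat M=D^r(\kappa/nh)+U_r$ for $r=1,2$, where $U_r$ has the form (3.5) with

$$
L=A^{[r]},\qquad g=-\frac n{n-1}\,h^{-2}K^{[r]}_h*f .
$$

The function $g$ is uniformly bounded, by (3.6). By (3.8), $EU_r=D^rB+O(n^{-1}\Gamma h^2)$, and $R=\widehat M-m$ satisfies (3.10). The bound $|DR|\le C/h$ holds because $A^{[1]}$ and $K^{[1]}$ are bounded. So Lemma 3.3 applies to $\widehat M$, and, on taking expectations, to $M$. Choose $\delta_n\to0$ so slowly that $J_n$ contains $h^{\rm opt}$ and $\hat h^{\rm opt}$ with probability tending to 1.

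Since $DM(h^{\rm opt})=0$, we have $D\widehat M(h^{\rm opt})=U_1-EU_1$, with $U_1$ evaluated at $h^{\rm opt}$. This is $O_p(n^{-4/5}\epsilon_n)$ by (3.8). Since $D\widehat M(\hat h^{\rm opt})=0$, (3.11) gives

$$
\log(\hat h^{\rm opt}/h^{\rm opt})=-c_4^{-1}n^{4/5}(U_1-EU_1)+o_p(\epsilon_n). \tag{3.12}
$$

Apply Lemma 3.2 with $L=-2K*K_0$, $\theta=-\mu_2$ and $\xi=\mu_2$. Its two variances are $c_4^2\sigma_1^2$ and $c_4^2\sigma_2^2$. Now $\epsilon_n\asymp n^{-1/10}$ under (2.3), and $\epsilon_n\asymp\bar\gamma^{1/2}n^{-1/10}$ under (2.4). The two Normal limits follow.

Next take $h'=\hat h^{\rm opt}$ in (3.11) and integrate with respect to $\log h$. For any $h$, random or not, with $\log(h/\hat h^{\rm opt})=O_p(\epsilon_n)$, we obtain

$$
n^{4/5}\{\widehat M(h)-\widehat M(\hat h^{\rm opt})\}=\tfrac12c_4\log^2(h/\hat h^{\rm opt})+o_p(\epsilon_n^2). \tag{3.13}
$$

The choice $h=h^{\rm opt}$ gives the chi-squared limits. ∎

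### 3.6. Proof of Theorem 2.2

For $i\ne j$ put $d_{ij}=(n^2/\nu)1\{|i-j|>\ell\}-1$. These numbers are bounded, $\sum d_{ij}=n$ and $\sum|d_{ij}|=o(n^2)$. For $r=1,2$,

$$
D^r\mathrm{CV}=D^r(\kappa/nh)+\widetilde U_r-2W_r,\qquad W_r=n^{-2}\sum_{i\ne j}d_{ij}K^{[r]}_h(X_i-X_j),
$$

where $\widetilde U_r$ has the form (3.5) with $L=A^{[r]}-2K^{[r]}$ and $g=0$.

Repeat the derivation of (3.8) for $W_r$. In the variance, keep the factor $|d_{ij}|$ on the first edge. The $n^2$ placements of that edge then count as $o(n^2)$, while the other summations are unchanged. Thus, uniformly in $h\le H$,

$$
EW_r=O(n^{-1}\Gamma h^2),\qquad \operatorname{var}W_r=o(n^{-2}h^{-1}+n^{-1}\Gamma h^4).
$$

As in Section 3.5, Lemma 3.3 now applies to CV. In particular, the two definitions of $\hat h^{\rm cv}$ agree with probability tending to 1.

Both $E\,D\mathrm{CV}$ and $DM$ equal $Dm+O(n^{-1}\Gamma h^2)$, so $E\,D\mathrm{CV}(h^{\rm opt})=O(\Gamma n^{-7/5})=o(n^{-4/5}\epsilon_n)$. The argument for (3.12) therefore gives

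$$
\log(\hat h^{\rm cv}/h^{\rm opt})=-c_4^{-1}n^{4/5}(\widetilde U_1-E\widetilde U_1)+o_p(\epsilon_n). \tag{3.14}
$$

For $\widetilde U_1$ we have $\xi=2\mu_2-2\mu_2=0$, so Lemma 3.2 yields (2.5).

Finally, subtract (3.14) from (3.12). The statistic $U_1-\widetilde U_1$ has the form (3.5) with $L=-2K_0$, $\theta=-\mu_2$ and $\xi=\mu_2$. Lemma 3.2 gives the Normal limits for $\hat h^{\rm opt}/\hat h^{\rm cv}-1$, with variances $\sigma_{\rm cv}^2$ and $\sigma_2^2$. Taking $h=\hat h^{\rm cv}$ in (3.13) gives the chi-squared limits. ∎
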